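# Orbit Determination of Spacecraft Clusters in a Generic Unknown Potential from Single-Station Doppler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doppler orbit determination normally presupposes a force model, and the learning approach of Sharma and Cutler needs a simulator of it. We show that a population of spacecraft can replace the model. We assume Newtonian motion in a smooth time-dependent potential and the first-order Doppler law. The potential, the motion of the station and the carrier frequencies are unknown, and the orbits of the population have a probability density. Under explicit rank conditions, the frequency curves received at one station, over any time interval, determine almost every orbit, its carrier and the force field along it, up to an orthogonal transformation. The rank conditions hold for generic smooth potentials. They also hold for every analytic field on a connected domain that contains a point mass of varying direction and whose gravity gradient at the station is not symmetric about the plumb line. The reconstruction is explicit and stable. For a small cluster on which the conditions hold throughout, $n^\alpha$ spacecraft with $n$ noisy measurements each and no orbit labels suffice, for any $\alpha>0$, to estimate a further orbit in the learned frame with the same limiting covariance as least squares with a known field. For Gaussian noise this is the Cramér–Rao bound.

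## 1 Introduction

Small spacecraft are launched in large groups, and many carry little more than a radio beacon. The cheapest way to track them is to record the received frequency at one ground station. Orbits have been fitted to such records since Guier and Weiffenbach [7] and Patton [12]. Mancini, Leykin and Christian [11] removed the need for an initial guess by using six or seven receivers with known states.

Sharma and Cutler [13] regard the measurements of a spacecraft as a sample from a distribution. They learn the map from distributions to orbits by distribution regression [14]. Their training set is simulated, so the dynamics, the station and the noise must be specified in advance. They point out that consistency depends on the dynamical model being accurate, and they check Doppler observability only empirically.

We ask whether the spacecraft themselves can serve as the training set, with no labels and no model. There is good reason for doubt. The receiver measures no angles, and any finite set of Doppler curves can be explained by infinitely many unrelated fields (Section 6.2). Nevertheless, the family of curves of a population determines the three-dimensional motion.

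Earlier methods for recovering dynamics use richer data or stronger models. Satellite geodesy corrects the coefficients of a nominal field [9]. Kurylev, Lassas and Uhlmann [10] recover the conformal class of a spacetime from light seen by an open set of observers. Eptaminitakis and Stefanov [6] recover a homogeneous Hamiltonian from lens data, up to a canonical transformation. In machine learning, Hamiltonians are learned from state trajectories [8], or from indirect observations up to a symplectic change of variables [2], and latent linear second-order equations are identified from video [15]. We know of no earlier theorem that recovers an unrestricted potential and Cartesian orbits from one scalar Doppler channel.

Our starting point is that range and range rate are canonically conjugate in every potential. This fact is a *linear* equation for the Poisson bracket on the family of observed curves. Once the bracket is known, further brackets produce functions of position, and then the Euclidean geometry.

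Three ideas are borrowed. Poisson algebras generated by outputs are central to the realization theory of Hamiltonian systems with inputs [4]. Reading geometry from brackets of positions and velocities is familiar from Feynman's argument in [5]. Comparing two explanations of generic data through their common tangent space is as in generic global rigidity [3].

Our contributions are the following.

1. For potentials satisfying two rank conditions, we identify almost every orbit, its carrier and the force along it, up to $O(3)$, against any smooth competing potential (Theorem 4).
2. We prove the rank conditions for generic smooth potentials, and for analytic gravitational fields under two elementary hypotheses (Theorem 5).
3. For small clusters, with measurements grouped by spacecraft, we give an unsupervised estimator whose first-order accuracy equals that with a known field (Theorem 8).

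Section 2 fixes notation and Section 3 states the problem. Section 4 treats identifiability and Section 5 estimation. Section 6 gives examples and limits, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Background

**Notation.** Smooth means $C^\infty$ and analytic means real analytic. A dot denotes the time derivative along an orbit, and $\nabla$ the spatial gradient. Hats mark estimates, and tildes mark a competing model.

**Wronskians.** We write $W(\phi,\psi)=\phi\dot\psi-\dot\phi\psi$. Then
$$W(h\phi,h\psi)=h^2W(\phi,\psi),\qquad W(\phi,t\psi)=tW(\phi,\psi)+\phi\psi .$$

**Poisson bracket.** For functions of position $y$ and velocity $v$, let $\{\phi,\psi\}=\nabla_y\phi\cdot\nabla_v\psi-\nabla_v\phi\cdot\nabla_y\psi$. The flow of $\ddot y=\nabla U(t,y)$ preserves this bracket [1]. In any coordinates $\xi$ that label orbits, the matrix $\{\xi^i,\xi^j\}$ is therefore independent of time.

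**Standard tools.** We use Sard's theorem, the Lebesgue density theorem and the following facts.

- A nonzero analytic function on a connected manifold has a null zero set.
- Analytic functions of one variable are linearly independent exactly when their Wronskian determinant is not identically zero.
- A polynomial $P$ of degree $d$ satisfies Markov's inequality $\|P'\|_\infty\le d^2\|P\|_\infty$ on $[-1,1]$.
- The Chebyshev series of a smooth function on a cube converges in every $C^k$ norm faster than any power of the degree.

## 3 Problem Setup

Use non-rotating axes centered at the station, and units in which the speed of light is $1$. A *potential* is a smooth function $U$ on an open set $\Omega\subset\mathbb R\times\mathbb R^3$. Spacecraft obey
$$\ddot y=\nabla U(t,y).$$
The acceleration of the station contributes a term linear in $y$, so its unknown motion is included in $U$.

Fix a compact interval $I$ of positive length and a time $t_0\in I$. Let $\mathcal J_U\subset\mathbb R^6$ be the open set of states $\gamma=(y(t_0),\dot y(t_0))$ whose orbits exist on $I$ and avoid $y=0$. A spacecraft has a parameter $\theta=(\gamma,f)\in\Theta_U=\mathcal J_U\times(0,\infty)$, where $f$ is its carrier frequency. With $\rho=|y|$, its *Doppler curve* is
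$$F(t,\theta)=f\,(1-\dot\rho(t)),\qquad t\in I .$$

Parameters are drawn from an unknown law, and the station sees noisy samples of each curve. The problem is to recover the orbits, the carriers and $\nabla U$.

**Remark.**

- For $O\in O(3)$, write $O\theta=(Oy(t_0),O\dot y(t_0),f)$. This parameter has the same curve in the potential $U(t,O^{-1}y)$. Recovery is therefore possible only up to $O$.
- With centered noise, the distribution of one spacecraft's measurements determines its curve as a conditional mean. The meta-distribution of [13] thus determines the law of the curves.
- The model omits drag, light time and relativistic corrections.

## 4 Non-Parametric Identification of Orbits and Fields

### 4.1 Framework

Let $\xi=(\xi^1,\dots,\xi^7)$ be any local coordinates on $\Theta_U$, and write $\partial_j=\partial/\partial\xi^j$. Brackets are taken at fixed $t$ and $f$. Put $\rho_0=\rho(t_0)$ and $\Psi=\int_{t_0}^tF\,dt$, so that
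$$\rho=\rho_0+t-t_0-\Psi/f. \tag{1}$$
With $\partial_\rho$ the radial derivative, define three functions of $(t,y)$:
$$G_1=\partial_\rho(\rho^3\partial_\rho U),\qquad G_2=\partial_\rho G_1,\qquad J=y\cdot(\nabla G_1\times\nabla G_2).$$

We call $\theta$ *regular* if the following hold.

**A I.** The 28 functions $\partial_jF$ and $W(\partial_i\Psi,\partial_j\Psi)$, $i<j$, are linearly independent on $I$.

**A II.** $J(t,y(t))\neq0$ for a dense set of $t\in I$.

The functions in A I are the pairwise Wronskians of $1,\partial_1\Psi,\dots,\partial_7\Psi$. By (1), an invertible constant matrix takes these eight functions to
$$1,\qquad t-\rho,\qquad \ell_i=\partial\rho/\partial\gamma_i\quad(1\le i\le6). \tag{2}$$
Regularity therefore depends only on $\gamma$. We call $U$ *regular* if almost every $\gamma\in\mathcal J_U$ is regular.

### 4.2 Mathematical Analysis

The first lemma lists identities that hold in every potential. Read in order, they lead from $F$ to $y$.

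**Lemma 1.** *(a) Put $\pi^{ij}=\{\xi^i,\xi^j\}/f^2$, $q^j=-\{\rho_0,\xi^j\}/f$ and $S^j=f\,\partial\xi^j/\partial f$. These do not depend on $t$, and*
$$\sum_{i<j}\pi^{ij}W(\partial_i\Psi,\partial_j\Psi)+\sum_jq^j\partial_jF=1,\qquad \sum_jS^j\partial_jF=F. \tag{3}$$

*(b) The map $\Lambda\lambda=\big((\sum_i\lambda_i\pi^{ij})_j,\ \sum_i\lambda_iS^i\big)$ is injective on covectors, and*
$$\Lambda(d\log f)=(0,1),\qquad \Lambda(f\,d\rho_0)=(-q,0). \tag{4}$$

*(c) We have*
$$G_1=\{\rho^3\ddot\rho,\dot\rho\},\qquad G_2=\{G_1,\dot\rho\},\qquad \{G_1,G_2\}=0. \tag{5}$$

*(d) Let $(x^1,x^2,x^3)=(\rho^2/2,G_1,G_2)$, and let $M$ have columns $\nabla x^i$. The first column of $M$ is $y$, and $\det M=J$. The matrix $g=M^{\mathsf T}M$ is given by $g^{ij}=\{x^i,\dot x^j\}$. Where $J\ne0$, as a function of $(t,\xi)$,*
$$dM=Mg^{-1}\omega, \tag{6}$$
*where the matrix of one-forms $\omega$ has entries*
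$$\begin{aligned}
\omega^{ji}(\partial_t)&=\tfrac12\big(\dot g^{ij}+\{\dot x^i,\dot x^j\}\big),\\
\omega^{ji}(\partial_m)&=\tfrac12\sum_{k,l}\big(\{g^{ij},\dot x^k\}+\{g^{ik},\dot x^j\}-\{g^{jk},\dot x^i\}\big)(g^{-1})_{kl}\,\partial_mx^l .
\end{aligned}$$

*Proof.* (a) With $u=y/\rho$ we have $\dot\rho=u\cdot v$, so $\{\rho,\dot\rho\}=1$. Substituting (1) and $\dot\rho=1-F/f$ gives the first identity. The second says that $F$ is linear in $f$.

(b) The kernel of $\pi$ is spanned by $df$, and $df(S)=f\neq0$. The formulas follow from the definitions.

(c) Let $L=y\times v$ and $K=|L|^2$. Then $\rho^3\ddot\rho=K+\rho^3\partial_\rho U$. Both $u$ and $L$ Poisson commute with $\rho$ and $\dot\rho$. Hence $\{\cdot,\dot\rho\}$ is $\partial_\rho$ at fixed $(\dot\rho,u,L)$, which gives the first two formulas. The third holds because $G_1$ and $G_2$ do not depend on $v$.

(d) Put $m^i=\nabla x^i$ and $\omega=M^{\mathsf T}dM$, so that (6) holds. From $\dot x^i=\partial_tx^i+v\cdot m^i$ we get $\nabla_v\dot x^i=m^i$ and $\nabla_y\dot x^i=\dot m^i$. Therefore
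$$\{\dot x^i,\dot x^j\}=\dot m^i\cdot m^j-m^i\cdot\dot m^j,\qquad \{\phi,\dot x^k\}=m^k\cdot\nabla\phi\quad\text{for }\phi=\phi(t,y).$$
This gives $g$ and $\omega(\partial_t)$. It also gives
$$\{g^{ij},\dot x^k\}=\nabla^2x^i(m^j,m^k)+\nabla^2x^j(m^i,m^k),$$
so the combination of three brackets in the statement equals $2\nabla^2x^i(m^j,m^k)$. Finally, $\partial_my=\sum_{k,l}(g^{-1})_{kl}\,m^k\,\partial_mx^l$. ∎

Equations (3) and (4) leave two constants of integration. For $a>0$ and $b\in\mathbb R$, they are equally satisfied by
$$f_*=f/a,\qquad \rho_{0*}=a\rho_0+b. \tag{7}$$
The last identity in (5) removes this freedom.

**Lemma 2.** *Starting from (7), compute $\rho_*$ by (1), use the bracket with matrix $f_*^2\pi$, and compute $G_{1*},G_{2*}$ by (5). Let $D_{a,b}$ be their bracket. Then*
$$D_{a,b}=6a^3\beta\,w^4\;v\cdot\Big[w\,\nabla^\perp G_2+\frac{4-2w}{\rho}\,\nabla^\perp G_1\Big], \tag{8}$$
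*where $\beta(t)=((1-a)(t-t_0)+b)/a$, $w=1+\beta/\rho$, and $\nabla^\perp$ is the part of the gradient orthogonal to $y$. The vector in square brackets is nonzero wherever $J\neq0$.*

*Proof.* We have $\rho_*=a(\rho+\beta)$, and the new bracket is $a^{-2}$ times the true one. Put $A=\rho^3\ddot\rho$ and $h=w^3$, and let primes denote $\partial_\rho$. Since $\ddot\beta=0$,
$$G_{1*}=a^3(h'A+hG_1),\qquad G_{2*}=a^2(h''A+2h'G_1+hG_2).$$
Functions of $(t,\rho)$ commute with $A,G_1,G_2$. Moreover $\{A,G_j\}=\{K,G_j\}=-2\rho^2\,v\cdot\nabla^\perp G_j$. Thus
$$D_{a,b}=a^3\big[(2h'^2-hh'')\{K,G_1\}+hh'\{K,G_2\}\big].$$
Substituting $hh'=-3\beta w^5/\rho^2$ and $2h'^2-hh''=-3\beta w^4(4-2w)/\rho^3$ gives (8). Where $J\ne0$, the two angular gradients are independent, and their coefficients cannot both vanish. ∎

A smooth function of $(t,\theta)$ is *flat at $\theta_0$* if it vanishes with all its derivatives on $I\times\{\theta_0\}$. We write $\simeq$ for equality modulo flat functions.

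**Proposition 3.** *Let $\theta_0$ be regular for $U$, and let $\tilde U$ be any potential. Let $\Phi$ be a diffeomorphism from a neighborhood of $\theta_0$ onto an open subset of $\Theta_{\tilde U}$, with $\tilde F\circ\Phi\simeq F$. Then $\tilde f\circ\Phi\simeq f$ and $\tilde y\circ\Phi\simeq Oy$ for a constant $O\in O(3)$.*

*Proof.* Use $\theta$ as coordinates for both models, and omit $\Phi$ from the notation. By A I, the $L^2(I)$ Gram matrices of the two linear systems (3) are invertible near $\theta_0$. Their solutions are smooth functions of integrals of the data and its derivatives. Hence $(\tilde\pi,\tilde q,\tilde S)\simeq(\pi,q,S)$.

By (4) and the injectivity of $\Lambda$, we get $\tilde f\simeq f/a$ and $\tilde\rho_0\simeq a\rho_0+b$ for constants $a>0$ and $b$. The last identity in (5), applied to $\tilde U$, now gives $D_{a,b}\simeq0$.

Fix a time at which $J\ne0$, and differentiate (8) in $v$. We find that $\beta(\rho+\beta)^4$ vanishes to infinite order at one value of $\rho$. Thus $\beta=0$ at that time. By A II, $a=1$ and $b=0$.

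The two models therefore have the same $f$, $\rho$, bracket, $x^i$ and $g$, modulo flat functions. On any subinterval where $J\ne0$ along the orbit, they also have the same $\omega$. There, (6) gives $d(\tilde MM^{-1})\simeq0$, and $\tilde g\simeq g$ makes $\tilde MM^{-1}$ orthogonal at $\theta_0$. So $\tilde y\simeq Oy$ on that subinterval, with $O$ constant.

Along the orbit, the matrix $\partial\tilde y/\partial y$ at fixed $(t,v,f)$ is smooth on all of $I$. It equals the corresponding $O$ on each of these subintervals. Its derivative thus vanishes on a dense set, so there is only one $O$. Continuity extends the conclusion to $I$. ∎

**Theorem 4 (Identifiability).** *Let $U$ be regular and let $\tilde U$ be any potential.*

*(i) There is a null set of states, depending on $U$ and $\tilde U$, outside which the following holds. If $(\gamma,f)\in\Theta_U$ and $(\tilde\gamma,\tilde f)\in\Theta_{\tilde U}$ have the same Doppler curve on $I$, then for some $O\in O(3)$*
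$$\tilde f=f,\qquad \tilde y(t)=Oy(t)\quad(t\in I),$$
*and $\nabla\tilde U(t,Oy)-O\nabla U(t,y)$ vanishes to infinite order at every point of the arc.*

*(ii) Let $\Theta_0\subset\Theta_U$ be a connected open set of regular parameters. Suppose that a continuous map $\Phi:\Theta_0\to\Theta_{\tilde U}$ preserves Doppler curves. Then $\Phi(\theta)=O\theta$ for a single $O\in O(3)$, and $\nabla\tilde U(t,Oy)=O\nabla U(t,y)$ throughout the region swept by these orbits.*

*Proof.* (i) At a regular parameter the $\partial_jF$ are independent. Hence there are seven times $t_k$ such that $\xi=(F(t_k,\cdot))_k$ is a chart near it. Countably many such charts cover the regular parameters, so it suffices to treat one.

Put $\tilde\xi=(\tilde F(t_k,\cdot))_k$ on $\Theta_{\tilde U}$. Its critical values form a null set by Sard's theorem. Its noncritical points are covered by countably many open sets on which it is a diffeomorphism. These give countably many diffeomorphisms $\Phi_m=\tilde\xi^{-1}\circ\xi$. For almost every $\theta$, each parameter with the same curve is $\Phi_m(\theta)$ for some $m$.

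Let $Z_m$ be the set of $\theta$ with $\tilde F(\cdot,\Phi_m\theta)=F(\cdot,\theta)$. Almost every point of $Z_m$ is a density point. A smooth function vanishing on $Z_m$ has zero Taylor series at such a point, since otherwise its lowest term would make it nonzero on a truncated open cone. Applying this to each time derivative of $\tilde F\circ\Phi_m-F$ shows that the difference is flat there.

Proposition 3 gives $\tilde f\simeq f$ and $\tilde y\simeq Oy$. Differentiating twice in time gives the statement about forces, because $(t,\theta)\mapsto(t,y)$ is a submersion. The set where the conclusion fails is invariant under scaling $f$, so it comes from a null set of states.

(ii) In a chart as above, let $\Theta_1$ be the set of $\theta$ for which $\Phi(\theta)$ is noncritical for $\tilde\xi$. It is open, and it is dense by Sard's theorem. On $\Theta_1$ the map $\Phi$ is a local diffeomorphism, so Proposition 3 applies at every point. The second derivatives of $\Phi$ therefore vanish, and locally $\Phi(\theta)=O\theta$.

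It follows that $|\det d\tilde\xi(\Phi\theta)|=|\det d\xi(\theta)|$ on $\Theta_1$. By continuity this holds on the whole chart, so $\Theta_1$ is the whole chart. Thus $O$ is locally constant, hence constant. The equality of forces follows as in (i). ∎

In particular, suppose that two models produce the same law of Doppler curves, and that the first has a regular potential and an absolutely continuous law of states. Then the conclusion of (i) holds almost surely. Part (ii) applies whenever the second model produces all curves of $\Theta_0$ and has a continuous inverse from curves to parameters, as in the framework of [13].

### 4.3 Regularity of Gravitational Fields

It remains to show that the rank conditions hold for real fields. We use two hypotheses.

**G I.** Near some point $(t_1,p(t_1))$, and off the curve $y=p(t)$,
$$U=\frac{\mu}{|y-p(t)|}+R(t,y).$$
Here $\mu>0$, the functions $p$ and $R$ are analytic in a full neighborhood, and $p(t_1)\times\dot p(t_1)\ne0$.

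**G II.** At some point $(t_2,0)\in\Omega$, the effective gravity $\mathbf g=\nabla U$ is nonzero, and the gravity gradient $\Gamma=\nabla^2U$ is not invariant under all rotations about $\mathbf g$.

**Theorem 5 (Regularity).** *Let $I$ be any compact interval of positive length.*

*(i) Every analytic potential on a connected $\Omega$ that satisfies G I and G II is regular.*

*(ii) For every smooth potential $U$, the potential $U+P$ is regular for Lebesgue almost every polynomial $P(t,y)$ of degree at most $28$.*

The proof is in Appendix A. The observed spacecraft need not pass near the point mass or the station, and no term of the field has to be small.

## 5 Learning Theory

**Preliminaries.** We now replace exact curves by finitely many noisy measurements.

**L I.** The parameters $\theta_1,\dots,\theta_N$ are i.i.d. Spacecraft $i$ supplies $n$ pairs $(T_{ij},X_{ij})$ with $X_{ij}=F(T_{ij},\theta_i)+\epsilon_{ij}$. The times are uniform on $I$. The errors have a common unknown law with mean zero and variance $\sigma^2\in(0,\infty)$. All parameters, times and errors are independent.

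**L II.** Bounded functions $\psi_1,\dots,\psi_7$ on $I$ and a closed cube $B\subset\mathbb R^7$ are given. The law of $\theta_i$ has compact support in an open set on which the features $\xi^k(\theta)=\mathbb E[\psi_k(T)F(T,\theta)]$ form a chart. The law of $\xi(\theta_i)$ has a density bounded below on $B$ by a positive constant.

**L III.** For $\xi\in B$, condition A I holds and $J\neq0$ throughout $I$. A compact set $\mathcal K\subset(0,\infty)^2$ is given that contains the value of $(f,\rho_0)$ at the center $\xi_0$ of $B$.

These assumptions describe a small cluster. For the potentials of Theorem 5, Appendix A shows that A I and $J\ne0$ hold on short arcs near almost every point $(t,y,v)$. Any $\psi_k$ with $\det\mathbb E[\psi_k\partial_jF]\ne0$ then give a chart nearby. The estimator is told only $\psi$, $B$ and $\mathcal K$.

**The estimator.** Estimate $\xi(\theta_i)$ by the average $\hat\xi_i$ of $\psi(T_{ij})X_{ij}$ over $j\le n/2$. Normalize $B$ to $[-1,1]^7$, and put $\chi(\xi)=\prod_k(1-(\xi^k)^2)_+$. Let $\hat F$ minimize
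$$\sum_{i\le N}\chi(\hat\xi_i)\sum_{j>n/2}\big(X_{ij}-P(T_{ij},\hat\xi_i)\big)^2 \tag{9}$$
over polynomials $P$ of degree at most $d=\lceil n^\varepsilon\rceil$ in each variable. Then carry out the following steps with $\hat F$ in place of $F$.

1. Solve (3) by least squares in $L^2(I)$. Then solve (4) by least squares for the two covectors.
2. For each trial value of $(f,\rho_0)(\xi_0)$ in $\mathcal K$, integrate along rays from $\xi_0$ to get $f$ and $\rho_0$. Form $\rho$, the bracket, $G_1$ and $G_2$.
3. Keep a trial value that minimizes $\|\{G_1,G_2\}\|_{L^2(I\times B)}$. Call the resulting carrier $\hat f$.
4. Form $g$, symmetrize it, and form $\omega$. Solve (6) along rays from $(t_0,\xi_0)$, starting from $g^{1/2}$. Let $\hat y(t,\xi)$ be the first column of the solution.

If a step is undefined, the output is arbitrary. The initial value in step 4 selects the frame
$$O=(g^{1/2}M^{-1})(t_0,\xi_0)\in O(3),$$
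which does not depend on the sample.

The analysis has three parts.

1. Steps 1–4 are Lipschitz stable (Lemma 6).
2. Pooling spacecraft estimates the family of curves faster than $n^{-1/2}$, although each $\hat\xi_i$ has error of that order (Lemma 7).
3. The error in the learned model is then negligible for a new spacecraft (Theorem 8).

**Lemma 6.** *Under L II and L III, there is a constant $C_0$, depending on the model, such that*
$$\|\hat f-f\|_{C^1(B)}+\|\hat y-Oy\|_{C^2(I\times B)}\le C_0\|\hat F-F\|_{C^{10}(I\times B)}$$
*whenever the norm on the right is sufficiently small.*

The proof is in Appendix B.

**Lemma 7.** *Assume L I and L II. Let $n\to\infty$ with $N\ge n^\alpha$ for some $\alpha>0$. There is an absolute constant $C$ such that, for every $\varepsilon>0$ sufficiently small in terms of $\alpha$,*
$$\|\hat F-F\|_{C^{10}(I\times B)}=O_P(r_n),\qquad r_n=n^{C\varepsilon}\Big(\frac1n+\frac1{\sqrt{nN}}\Big).$$

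The proof is in Appendix C.

Now let a further spacecraft have a fixed parameter $\theta_T$ in the chart, with $\xi(\theta_T)$ interior to $B$. It supplies $n$ independent measurements $(T_j,X_j)$ as in L I. Define
$$\hat\xi_T\in\arg\min_{\xi\in B}\sum_j\big(X_j-\hat F(T_j,\xi)\big)^2,\qquad \hat\theta_T=(\hat y,\partial_t\hat y,\hat f)(t_0,\hat\xi_T).$$

**Theorem 8 (Known-field accuracy).** *Assume L I–L III, let $n\to\infty$ with $N\ge n^\alpha$, and take $\varepsilon>0$ sufficiently small in terms of $\alpha>0$.*

*(i) The estimated carriers, positions, velocities and accelerations have error $O_P(r_n)$ in the frame $O$, uniformly on $I\times B$.*

*(ii) With $\mathcal I=\mathbb E[\nabla_\theta F(T,\theta_T)\nabla_\theta F(T,\theta_T)^{\mathsf T}]$,*
$$\sqrt n\,\big(O^{-1}\hat\theta_T-\theta_T\big)\ \Longrightarrow\ \mathcal N(0,\sigma^2\mathcal I^{-1}).$$
*For Gaussian noise, this covariance is the Cramér–Rao bound of the problem in which the potential and the station are known.*

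The proof is in Appendix D. For $N\le n$, the rate in (i) is the inverse square root of the total number of measurements, up to the factor $n^{C\varepsilon}$.

## 6 Results and Discussion

### 6.1 Gravitational Examples

**Spherical rotating Earth.** Let $p(t)$ be the center of the Earth relative to the station. Then $U=\mu/|y-p|+\ddot p\cdot y$. Hypothesis G I holds away from the poles. The only axis of rotational symmetry of $\Gamma$ is $p$, while $\mathbf g=\mu p/|p|^3+\ddot p$. This vector is parallel to $p$ only at the equator and the poles. So the potential is regular at every other latitude.

**Geopotential with third bodies.** Take any finite spherical harmonic expansion, together with point masses such as the Sun and the Moon, all moving analytically. The domain is the complement of finitely many curves and is connected. Any point mass whose direction varies supplies G I. Only G II has to be checked, and it concerns one matrix at the station. The same holds for the restricted $n$-body problem.

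### 6.2 Discussion

**A population is necessary.** Given finitely many smooth Doppler curves, choose any positive carriers and large initial ranges. Define ranges by (1), and choose any disjoint smooth paths $\tilde y_i(t)$ with these ranges. Let $\zeta$ be a cutoff of small support that equals $1$ near $0$. All the paths are orbits of
$$\tilde U=\sum_i\zeta(y-\tilde y_i)\;\ddot{\tilde y}_i\cdot(y-\tilde y_i).$$
Thus finitely many curves never give exact identification. This also explains why the null set in Theorem 4(i) depends on $\tilde U$.

**Regularity cannot simply be dropped.** The dipole $U=\mathbf m\cdot y/|y|^3$ is homogeneous of degree $-2$. Hence $d^2(\rho^2/2)/dt^2=|v|^2-2U$, which is conserved. On the open set $K>2\mathbf m\cdot u$, the function $\rho^2$ is a positive quadratic in time. It is therefore also the squared range of a free motion, and these curves cannot distinguish the dipole from $\tilde U=0$.

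**Scope.** Theorem 8 is asymptotic and local. Its constants involve the inverse Gram matrix of the functions in A I and may be very large on short arcs. We make no claim about accuracy at present fleet sizes.

## 7 Conclusions and Future Work

For regular potentials, the unlabeled Doppler curves of a population at one station determine its orbits, its carriers and the force along the orbits, up to an orthogonal change of frame. For small clusters, learning this model costs nothing to first order in the accuracy of a new orbit. The main open extensions are dissipative forces, for which the bracket is not conserved, and measurements that are not grouped by spacecraft.

## Appendix

### A Proof of Theorem 5

Assume first the hypotheses of (i). The manifold $\mathcal M=\{(t,y,v):(t,y)\in\Omega,\ y\ne0\}$ is connected. At each of its points, form the functions (2) using the state at that time as $\gamma$. Let $\Delta$ be the Wronskian determinant, at that time, of their 28 pairwise Wronskians. Both $\Delta$ and $J$ are analytic on $\mathcal M$.

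It suffices to show that neither vanishes identically. Then $\Delta J\ne0$ almost everywhere. By Fubini's theorem it is nonzero at almost every time on almost every orbit, which gives A I and A II.

Near $(t_2,0)$, Taylor expansion gives
$$G_1=\rho\,\big(3\,\mathbf g\cdot y+4\,y\cdot\Gamma y+O(\rho^3)\big),\qquad G_2=6\,\mathbf g\cdot y+12\,y\cdot\Gamma y+O(\rho^3).$$
Hence $J=24\rho\;y\cdot(\mathbf g\times\Gamma y)+O(\rho^4)$. The quadratic form here is a nonzero multiple of the derivative of $y\cdot\Gamma y$ under rotation about $\mathbf g$. By G II, $J\not\equiv0$.

For $\Delta$, consider two properties of an orbit.

- **(E)** The 15 functions $W(\ell_i,\ell_j)$, $i<j$, are linearly independent.
- **(O)** The 13 functions $\dot\ell_i$, $t\dot\ell_i-\ell_i$ and $\dot\rho$ are linearly independent.

We establish each on small orbits around the point mass, and then combine them near the station.

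#### A.1 Small orbits

Properties (E) and (O) are unaffected by the time origin and the units. We may thus take $t_1=0$ and $\mu=|p(0)|=1$. In this appendix $\varepsilon$ denotes a small length. Put
$$y=p(t)+\varepsilon X,\qquad t=\delta\tau,\qquad \delta=\varepsilon^{3/2}.$$
Primes and Wronskians now refer to $\tau$. The equation of motion is $X''=-X/|X|^3+O(\varepsilon^2)$. With fixed initial data, the solution and its variations differ from the Keplerian ones by $O(\varepsilon^2)$. All error terms below are in $C^1[0,1]$, or in $C^0[0,1]$ after taking Wronskians.

From now on $X$ denotes the Kepler ellipse with eccentricity $e=1/2$:
$$X=(C,\eta s,0),\qquad c=\cos E,\quad s=\sin E,\quad C=c-e,\quad \eta=\sqrt{1-e^2},$$
$$r=|X|=1-ec,\qquad \tau=E-es .$$
We are free to choose the orientation of these orbital axes. The variations of $X$ are spanned by
$$(0,0,C),\quad(0,0,s),\quad X'=\frac{(-s,\eta c,0)}r,\quad \partial_eX=\Big(-1-\frac{s^2}r,\frac{sC}{\eta r},0\Big),\quad(-\eta s,C,0),\quad \tau X'-\tfrac23X. \tag{10}$$
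We will use $C''=-C/r^3$, $s''=-s/r^3$, $W(C,s)=1$, $X\cdot X'=es$ and $X\cdot\partial_eX=-C$.

For linear spaces of functions depending on $\varepsilon$, their *limit* is the space of uniform limits of their elements as $\varepsilon\to0$. If the limit contains $k$ independent functions, then so do the spaces for small $\varepsilon$. Our limit functions are polynomials in $\tau$ with periodic analytic coefficients. They can therefore be compared coefficient by coefficient.

#### A.2 Property (E)

Orient the axes so that $p(0)=(0,1,1)/\sqrt2$. A common factor in the $\ell_i$ does not affect (E). We may therefore replace them by the scalar products of the variations with
$$\mathbf y=\frac{y}{\eta p_2(t)}=\Big(a_1\delta\tau,\ \frac1\eta,\ \frac{1+a_2\delta\tau}\eta\Big)+\frac{\sqrt2\,\varepsilon}{\eta}X+O(\varepsilon^2).$$
Here $a_1=\sqrt2\,\dot p_1(0)/\eta$ and $a_2=\sqrt2\,(\dot p_3(0)-\dot p_2(0))$. By G I, a rotation of the axes about $p(0)$ makes $a_1a_2\ne0$.

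Let $\mathcal V_\varepsilon$ be the span of these scalar products. Let $\mathcal W$ be the limit of the spans of their Wronskians. We must show that $\dim\mathcal W\ge15$.

Use the first four fields in (10), subtracting multiples of the first two products from the other two. This gives elements of $\mathcal V_\varepsilon$ equal, up to $O(\varepsilon^2)$, to
$$\phi_1=(1+a_2\delta\tau)C,\qquad \phi_2=(1+a_2\delta\tau)s,$$
$$\phi_3=\frac{c-a_1\delta\tau s}r,\qquad \phi_4=\frac{sC}{\eta^2r}-a_1\delta\tau\Big(1+\frac{s^2}r\Big).$$
Subtracting $\eta$ times the fifth product from $\phi_1$ gives $\delta\tau x+O(\varepsilon^2)$, where
$$x=a_2C+\eta^2a_1s .$$
The sixth product tends to $\tau s'-\frac23s$. So the limit of $\mathcal V_\varepsilon$ contains, with $C^1$ convergence,
$$V=\operatorname{span}\{C,\ s,\ s',\ sC/r\},\qquad \tau x,\qquad \tau s' .$$

*Wronskians within $V$.* We have $rV=\operatorname{span}\{c,s,sc,1+c^2\}$. Also, $r^3W(\phi,\psi)$ is the Wronskian of $r\phi$ and $r\psi$ with respect to $E$. The six Wronskians of this basis of $rV$ are
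$$1,\quad c^3,\quad s^3,\quad -s^3,\quad c^3-3c,\quad 1-3c^2 .$$
Therefore
$$r^3\,W(\Lambda^2V)=\operatorname{span}\{1,c,c^2,c^3,s^3\}. \tag{11}$$
The kernel of $W$ on $\Lambda^2V$ is one-dimensional. It is spanned by
$$\kappa=s\wedge\frac{sC}{\eta^2r}+\frac1e\,C\wedge s',$$
whose two terms have Wronskians $-s^3/r^3$ and $s^3/r^3$.

*Two further elements of $\mathcal W$.* The identity $\{\rho,\dot\rho\}=1$ shows that $|\mathbf y|^2$ is a combination of Wronskians of $\mathcal V_\varepsilon$. Now
$$|\mathbf y|^2=2/\eta^2+2\sqrt2\,\varepsilon s/\eta+O(\delta),\qquad W(\phi_1,\phi_2)=1+O(\delta).$$
Subtracting the appropriate multiple and dividing by $\varepsilon$ shows that $s\in\mathcal W$.

Next, direct differentiation gives $W(s,1+s^2/r)+W(C,s/r)/e=1/e$. Together with $r+C/e=\eta^2c/e$, this yields
$$\frac1\delta\Big(W(\phi_2,\phi_4)+\frac1eW(\phi_1,\phi_3)\Big)\longrightarrow-\frac{a_1\tau}e-\frac xr\Big(\frac{s^2}{\eta^2}+\frac ce\Big).$$
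The $O(\varepsilon^2)$ errors do not contribute, since $\varepsilon^2/\delta\to0$. Add to this limit the element
$$\frac{W(C,\tau x)}{e\eta^2}=\frac{a_1\tau}e+\frac{Cx}{e\eta^2}.$$
Since $rC/e-s^2-\eta^2c/e=-2r$, the sum is $-2x/\eta^2$. So $x\in\mathcal W$.

*Counting by degree in $\tau$.* Degree two contributes the nonzero element $W(\tau x,\tau s')=\tau^2W(x,s')$.

In degree one, take $W(\phi,\tau x)+W(\psi,\tau s')$ with $\phi,\psi\in V$. The leading coefficients fill the image under $W$ of the five-dimensional space $V\wedge x+V\wedge s'$. Since $a_2\ne0$, we have $\kappa\wedge x\wedge s'\neq0$, so $\kappa$ is not in that space. Degree one thus contributes five dimensions.

In degree zero we have the five dimensions of (11), and the four functions
$$x^2=W(x,\tau x),\qquad 2xs'=W(x,\tau s')+W(s',\tau x),\qquad x,\qquad s .$$
Suppose that $r^3(\lambda_0x^2+\lambda_1xs'+\lambda_2x+\lambda_3s)$ lies in (11). Only the first term has trigonometric degree five, so $\lambda_0=0$. The even part in $E$ is then $a_2r^2C(\lambda_1c+\lambda_2r)$. It has degree at most three, so $\lambda_1=e\lambda_2$.

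The odd part is now $r^2s(\eta^2a_1\lambda_2+\lambda_3r)$, and it must be a constant multiple of $s(1-c^2)$. Divide by $s$ and evaluate the resulting polynomials at $c=1/e$. The multiple is zero, so $\lambda_2=\lambda_3=\lambda_1=0$.

Thus $\dim\mathcal W\ge1+5+9=15$, and (E) holds for small $\varepsilon$.

#### A.3 Property (O)

Let $\mathcal T_\varepsilon$ be the span of the $\ell_i$. Let $\mathcal G_\varepsilon$ be spanned by $1$, $\rho$, $\mathcal T_\varepsilon$ and the functions $\tau\psi-2\int_0^\tau\psi$ for $\psi\in\mathcal T_\varepsilon$. By differentiation, (O) is equivalent to $\dim\mathcal G_\varepsilon=14$.

Tilt the axes of A.2 slightly, so that $\mathbf n=p(0)$ has a small nonzero first component $n_1$. Put
$$z=\mathbf n\cdot X,\qquad Y=\tfrac12(r^2-z^2),\qquad \nu=\tfrac{d}{dt}|p|(0),\qquad x_*=\dot p(0)\cdot(\mathbf n\times X).$$
Then
$$(\rho-1)/\varepsilon=z+\nu\varepsilon^{1/2}\tau+\varepsilon Y+O(\delta),\qquad u=\mathbf n+\varepsilon(X-z\mathbf n)+O(\delta).$$
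The variation $\mathbf n\times X$ has scalar product $\delta\tau x_*+O(\varepsilon^2)$ with $y$. Together with (10), this shows that the limit of $\mathcal T_\varepsilon$ contains
$$\mathcal T_0=V_*\oplus\tau\operatorname{span}\{z',x_*\},\qquad V_*=\operatorname{span}\{C,s,z',\partial_ez\}.$$

Before the tilt, $V_*=V$ and $x_*=-x/2$. The following facts therefore hold for a small tilt:

- $\dim\mathcal T_0=6$ and $1\notin V_*$;
- $x_*\in\operatorname{span}\{C,s\}$ has a nonzero coefficient of $C$;
- the mean $\bar x_*$ over a period in $\tau$ is nonzero, since $\bar C=-3e/2$ and $\bar s=0$.

The variations $X'$, $\tau X'-\frac23X$ and $(0,0,z/n_3)$ give elements of $\mathcal T_\varepsilon$ equal, up to $O(\delta)$, to
$$h_1=z'+\varepsilon Y',\qquad h_2=\tau h_1-\tfrac23(z+2\varepsilon Y),\qquad h_3=z-\varepsilon z^2 .$$
Up to a constant, $\tau h_1-2\int h_1-h_2=-\frac23(2z+\varepsilon Y)$. Combining this with $h_3$ and dividing by $\varepsilon$ puts $Y+2z^2$ in the limit of $\mathcal G_\varepsilon$. Rescaling $(\rho-1)/\varepsilon-h_3$ puts one more function in that limit:
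$$H=\tau\ \text{ if }\nu\ne0,\qquad H=Y+z^2\ \text{ if }\nu=0 .$$

We now have 15 generators. It suffices to show that the relations
$$\phi+\tau\psi-2\int_0^\tau\psi+\lambda_0+\lambda_1(Y+2z^2)+\lambda_2H=0,\qquad \phi,\psi\in\mathcal T_0,$$
form a space of dimension at most one.

Write $\phi=\phi^0+\tau\phi^1$ and $\psi=\psi^0+\tau\psi^1$. The coefficient of $\tau^2$ is $\psi^1-\bar\psi^1$, so $\psi^1=0$ because $1\notin V_*$. The coefficient of $\tau$ similarly gives
$$\psi^0=-\phi^1=\lambda_3z'+\lambda_4x_*$$
for some $\lambda_3,\lambda_4$. It also gives $2\lambda_4\bar x_*=\lambda_2$ if $\nu\ne0$, and $\lambda_4=0$ if $\nu=0$.

The periodic part of the relation says that
$$Q=-2\lambda_4\int(x_*-\bar x_*)\,r\,dE+\tfrac12\lambda_1(r^2+3z^2)+\tfrac12\mathbf 1_{\{\nu=0\}}\lambda_2(r^2+z^2)$$
lies in $V_*+\mathbb R$. Every element of $r(V_*+\mathbb R)$ has trigonometric degree at most two. Hence $Q$, which has degree at most two, has no second harmonic.

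*Case $\nu=0$.* The second harmonic of $r^2$ is a nonzero multiple of $\cos2E$. That of $z^2$ contains $\eta n_1n_2\sin2E$. So $\lambda_1=\lambda_2=0$.

*Case $\nu\ne0$.* Before the tilt, the second harmonic of $r^2+3z^2$ is $-\frac7{16}\cos2E$, while the integral has a nonzero $\sin2E$ term. These two harmonics stay independent for a small tilt. So $\lambda_1=\lambda_4=0$, and then $\lambda_2=0$.

In both cases the relation is determined by $\lambda_3$. Thus (O) holds for small $\varepsilon$.

#### A.4 Combining the two properties

Each of (E) and (O) follows from the nonvanishing of a Wronskian determinant that is analytic on $\mathcal M$. By A.2 and A.3, neither determinant vanishes identically. So both properties hold on a dense open set.

Return to the original units. Take orthonormal vectors $\mathbf e_1,\mathbf e_2$ and the orbit with $y(t_2)=\varepsilon\mathbf e_1$ and $\dot y(t_2)=\mathbf e_2$. It and its variations are holomorphic on a fixed complex disc about $t_2$. As $\varepsilon\to0$,
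$$y(t_2+\varepsilon\tau)/\varepsilon\to\mathbf e_1+\tau\mathbf e_2$$
locally uniformly in complex $\tau$. Hence $y\cdot y$ has a simple zero near $t_2+i\varepsilon$. This persists for nearby states, so we may choose one for which (E) and (O) also hold.

Continuation around that zero changes the sign of $\rho$. It also changes the sign of each $\ell_i=y\cdot(\partial y/\partial\gamma_i)/\rho$. A relation among the 28 Wronskians of (2) has the form
$$\sum_{i<j}c_{ij}W(\ell_i,\ell_j)+W(1,\phi)+W(t-\rho,\psi)+k\,W(1,t-\rho)=0,$$
where $\phi,\psi$ are combinations of the $\ell_i$. The part that changes sign is
$$\dot\phi+t\dot\psi-\psi-k\dot\rho=0 .$$
By (O), all its coefficients vanish. By (E), so do the $c_{ij}$. Hence $\Delta\not\equiv0$, which proves (i).

For (ii), differentiate the equation of motion and its variational equation repeatedly. This expresses $\Delta J$ as a universal analytic function of $y\ne0$, $v$ and the derivatives of $U$ at $(t,y)$ of order at most $28$. The function is nonzero, by (i) applied to the first example of Section 6.1.

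For fixed $(t,y)$, the map from $P$ to these derivatives of $U+P$ is an affine bijection. By Fubini's theorem, almost every $P$ makes $\Delta J\neq0$ almost everywhere. Regularity follows as before. ∎

### B Proof of Lemma 6

Put $\varrho=\|\hat F-F\|_{C^{10}}$. With exact data, step 1 returns the true quantities. In step 2 the trial values then correspond, smoothly and bijectively, to a compact set of pairs $(a,b)$ in (7).

By (8), $D_{a,b}=\beta Z_{a,b}$, where $Z_{a,b}$ is continuous in $(a,b,t,\xi)$. By L III and Lemma 2, each $Z_{a,b}$ is nonzero almost everywhere on $I\times B$. The function $\beta$ is affine in $t$. Compactness of the set of pairs $(a,b)$, and of the unit sphere of affine functions, gives
$$\|D_{a,b}\|_{L^2}\ge c_0\,(|a-1|+|b|) \tag{12}$$
for some $c_0>0$.

The matrices inverted in step 1 are uniformly invertible on $B$, by A I and Lemma 1(b). Hence, for small $\varrho$ and uniformly over trial values, the computed $\pi$, $f$, $\rho_0$ and $\rho$ change by $O(\varrho)$ in $C^9$. The computed $G_1$ and $G_2$ change by $O(\varrho)$ in $C^5$, and their bracket changes by $O(\varrho)$ in $L^2$.

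Since $D_{1,0}=0$, inequality (12) shows that the minimizer in step 3 satisfies $|a-1|+|b|=O(\varrho)$. The selected $f$, bracket and $x^i$ are therefore within $O(\varrho)$ of the true ones in $C^5$. It follows that $g$ is within $O(\varrho)$ in $C^3$. Since $\det g=J^2$ is bounded below, $g^{-1}\omega$ is within $O(\varrho)$ in $C^2$.

The matrix $OM$ solves (6) and equals $g^{1/2}$ at $(t_0,\xi_0)$. Along rays, (6) is a linear differential equation. Apply Gronwall's inequality to it and to its first two derivatives with respect to the endpoint. This gives $\|\hat M-OM\|_{C^2}=O(\varrho)$, and the first column gives the claim. ∎

### C Proof of Lemma 7

Normalize $I$ to $[-1,1]$. Extend $F(t,\xi)$ from a neighborhood of $I$ times the support of the law of $\xi$ to a smooth compactly supported function on $\mathbb R^8$. Let $\varphi(t,\xi)$ be the vector of tensor Chebyshev polynomials of degree at most $d$ in each variable. The exponents $C$ below are absolute and may change from line to line. Implied constants may depend on the model.

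*The design matrix.* By Markov's inequality, $\chi\varphi$ and $\chi\varphi\varphi^{\mathsf T}$ are bounded and Lipschitz on $I\times\mathbb R^7$, with constants $O(d^C)$. The same inequality shows that a polynomial $P$ of this degree satisfies $|P|\ge\frac12\|P\|_\infty$ on a subcube of $I\times B$ with side of order $d^{-2}$. On the middle half of that subcube, $\chi\gtrsim d^{-14}$. Each Chebyshev coefficient of $P$ is at most $2^8\|P\|_\infty$.

By L II, the least eigenvalue of $\Sigma=\mathbb E[(\chi\varphi\varphi^{\mathsf T})(T,\xi)]$ is therefore $\gtrsim d^{-C}$. Write $\xi_i=\xi(\theta_i)$. Then
$$\mathbb E[\hat\xi_i\mid\theta_i]=\xi_i,\qquad \mathbb E|\hat\xi_i-\xi_i|^2=O(1/n). \tag{13}$$
The normalized design matrix $\hat\Sigma$ of (9) thus satisfies
$$\mathbb E\|\hat\Sigma-\Sigma\|=O\big(d^C(n^{-1/2}+N^{-1/2})\big).$$
For small $\varepsilon$, it follows that $\|\hat\Sigma^{-1}\|=O_P(d^C)$.

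*The residual.* Let $P_d$ be the truncated Chebyshev series of $F$. Since $F$ is smooth and $d\ge n^\varepsilon$, we have $\|P_d-F\|_{C^{10}}=O(1/n)$. The coefficient vector of $\hat F-P_d$ is
$$\hat\Sigma^{-1}\Big(\frac1N\sum_iV_i+O(d^C/n)\Big),$$
where $V_i$ is the average over $j>n/2$ of
$$(\chi\varphi)(T_{ij},\hat\xi_i)\,\big[\epsilon_{ij}+F(T_{ij},\xi_i)-F(T_{ij},\hat\xi_i)\big].$$
The $V_i$ are i.i.d. The errors $\epsilon_{ij}$ here are independent of $\hat\xi_i$ and of the times. Their contribution has mean zero and second moment $O(d^C/n)$. With (13), this gives $\mathbb E|V_i|^2=O(d^C/n)$.

The remaining contribution to each summand is
$$-(\chi\varphi)(T_{ij},\xi_i)\;\nabla_\xi F(T_{ij},\xi_i)\cdot(\hat\xi_i-\xi_i)+O\big(d^C|\hat\xi_i-\xi_i|^2\big).$$
Its first term has mean zero, by (13) and sample splitting. Hence $|\mathbb EV_i|=O(d^C/n)$, and
$$\frac1N\sum_iV_i=O_P\Big(d^C\big(n^{-1}+(nN)^{-1/2}\big)\Big).$$
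By Markov's inequality, the $C^{10}$ norm of a polynomial is at most $O(d^C)$ times the norm of its coefficient vector. The lemma follows. ∎

### D Proof of Theorem 8

Part (i) follows from Lemmas 6 and 7. For (ii), take $\varepsilon$ so small that $r_n=o(n^{-1/2})$, and write $\xi_T=\xi(\theta_T)$.

The least squares criterion, divided by $n$, converges in probability and uniformly on $B$ to
$$\sigma^2+\mathbb E\big(F(T,\xi)-F(T,\xi_T)\big)^2 .$$
Its only minimizer is $\xi_T$, because $\xi$ is a functional of the curve. Thus $\hat\xi_T\to\xi_T$ in probability, and $\hat\xi_T$ is interior with probability tending to one.

Since $\|\hat F-F\|_{C^2}=o_P(n^{-1/2})$, the gradient of the normalized criterion at $\xi_T$ is
$$-\frac2n\sum_j\epsilon_j\nabla_\xi F(T_j,\xi_T)+o_P(n^{-1/2}).$$
On shrinking neighborhoods of $\xi_T$, its Hessian converges in probability to $2\mathcal I_\xi$, where $\mathcal I_\xi=\mathbb E[\nabla_\xi F\nabla_\xi F^{\mathsf T}]$ at $\xi_T$. This matrix is invertible by A I. Taylor expansion of the first-order condition and the central limit theorem give
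$$\sqrt n\,(\hat\xi_T-\xi_T)\Longrightarrow\mathcal N(0,\sigma^2\mathcal I_\xi^{-1}).$$

By (i), $O^{-1}\hat\theta_T=\theta(\hat\xi_T)+o_P(n^{-1/2})$. The delta method gives the covariance $\sigma^2\mathcal I^{-1}$. With Gaussian noise and a known potential, the Fisher information of one measurement is $\mathcal I/\sigma^2$, which proves the last assertion. ∎
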